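# A Spectral Memory Graph Learns Linearly Many Segmentations by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral memory graph stores segmentations as Normalized Cut eigenvectors of its induced subgraphs. Cour and Shi proved that, for one target, gradient flow on the graph weights either converges exponentially or escapes every compact subset of its domain. They reported, without proof, exponential convergence for $O(n)$ targets on $n$ nodes. This paper proves such a result for random centered targets on inputs with limited overlap. From a random start independent of the targets, their learning rule stores $\Theta(n)$ segmentations of $\Theta(n)$ nodes each. It does so exactly, at an exponential rate, and without escape. When each input activates $k\ge C\log n$ nodes and self-loops are frozen, the rule stores $\Theta(n^2/k)$ segmentations from a Hebbian or a target-independent start. These orders are optimal, and all results hold for gradient descent with a constant step size.

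**Keywords:** spectral graph learning, normalized cuts, gradient descent, storage capacity, extremal norms

## 1 Introduction

A distributed memory is useful because the same connections serve many patterns. This sharing also makes it hard to train, since each correction made for one pattern disturbs the others. In a spectral memory the disturbance can be severe. The output is an eigenvector, and if the accumulated corrections close an eigengap, the output is no longer defined.

Normalized Cut (Ncut) [14] segments an image with the second eigenvector of a weighted graph. Meila-Shi [10] learned the weights through the associated random walk, and Bach-Jordan [1] through a power method approximation. Cour-Shi [5], and Cour-Gogin-Shi [4], used the exact derivative of the eigenvector. Such derivatives were later built into deep networks [6].

The convergence theorem of Cour-Shi [5, Prop. 4.2] leaves two questions open. It treats a single target, so there is no interference. It is also conditional, since the weights may leave every compact subset of the domain of the error energy. We know of no later result that settles either question for this rule.

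We answer both for random targets, up to a constant fraction of the largest number of targets that any graph can store. The main tool is a norm, built from the training set, in which the interference between images stays small along the entire trajectory.

Sec. 2 sets up the memory and Sec. 3 recalls the error energy and its gradient. Sec. 4 states the convergence theorem, and Sec. 5 shows that its capacity has the optimal order. Sec. 6 discusses related methods and Sec. 7 concludes. Proofs are in the appendix.

## 2 Encoding Many Segmentations in One Graph

The graph has $n$ nodes and a symmetric weight matrix $W$. Image $\mu\in\{1,\dots,m\}$ turns on a set $S_\mu$ of $k\ge2$ nodes, and so selects the principal submatrix $W_\mu=W[S_\mu]$. Its target is a vector $x_\mu\in\mathbb R^{S_\mu}$. We write $|\cdot|$ for the Euclidean and spectral norms and $\circ$ for the entrywise product. Matrices indexed by $S_\mu$ are extended by zeros when summed over $\mu$.

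All weights between distinct nodes are trained, while self-loops may be trained or frozen. To cover both cases, let $\omega_{ij}=1$ for $i\ne j$ and $\omega_{ii}=\omega_0\in[0,1]$.

### 2.1 Inputs

The sets $S_\mu$ are deterministic. For a small constant $\theta$, we assume:

**(A1)** $|S_\mu\cap S_\nu|\le\theta k$ whenever $\mu\ne\nu$.

**(A2)** If $\omega_{ij}\neq0$, then at most $\theta k$ of the sets $S_\mu$ contain both $i$ and $j$.

Counting pairs of nodes in (A2) gives $m\le n^2$.

### 2.2 Targets

Call a vector *centered* if its entries sum to zero. For a constant $K\ge1$, we assume:

**(A3)** The $x_\mu$ are independent centered unit vectors with entries bounded by $K/\sqrt k$ in absolute value. The law of each $x_\mu$ is invariant under permutations of $S_\mu$.

The basic example is a uniformly random balanced labelling with values $\pm1/\sqrt k$. More generally, one can take the centered, normalized indicator of a random foreground that occupies any fixed fraction of $S_\mu$.

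## 3 Error Energy and Its Gradient

**Definitions** Let $D_\mu=\mathrm{diag}(W_\mu\mathbf 1)$. Let $\mathcal O$ be the open set of symmetric $W$ such that, for every $\mu$, $D_\mu>0$ and the second largest eigenvalue $\lambda_\mu$ of $W_\mu X=\lambda D_\mu X$ is simple. The Ncut vector $X_\mu$ is the corresponding unit eigenvector, signed so that $\alpha_\mu=x_\mu^TX_\mu\ge0$. The energy of [5] is
$$\mathcal E=\sum_\mu\mathcal E_\mu,\qquad \mathcal E_\mu=\tfrac12|X_\mu-x_\mu|^2=1-\alpha_\mu .$$

We recall the gradient computation of [5] in a convenient form. Fix an image, drop its index, and put
$$M=\lambda D-W+XX^T,\qquad P=I-\frac{DXX^T}{X^TDX}.$$
The matrix $M$ is symmetric and invertible, and $MX=X$. Along a path of weights, let $r=(\dot W-\lambda\dot D)X$. Differentiating the eigenvector equation and using $X^T\dot X=0$ gives
$$\dot\lambda=\frac{X^Tr}{X^TDX},\qquad \dot X=M^{-1}Pr. \tag{1}$$
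Therefore $\dot{\mathcal E}_\mu=(\alpha X-x)^T\dot X=Y^Tr=\frac12\mathrm{tr}(G\dot W)$, where
$$Y=P^TM^{-1}(\alpha X-x),\qquad G_{ij}=X_iY_j+X_jY_i-\lambda(X_iY_i+X_jY_j). \tag{2}$$
This is Eq. 7 of [5], with its last term absorbed into $Y$ by the factor $P^T$.

## 4 Convergence of the Gradient Descent Learning Rule

The learning rule, in continuous and in discrete time, is
$$\dot W=-\omega\circ\sum_\mu G_\mu,\qquad\qquad W:=W-\eta\,\omega\circ\sum_\mu G_\mu. \tag{3}$$
For $\omega_0=1$ this is the rule of [5] applied to $\mathcal E$. In discrete time, $W(j\eta)$ denotes the $j$-th iterate, and $W(t)$ interpolates linearly.

Let $g=(g_\mu)$ be a second family satisfying (A3), independent of the targets. Define $H(g)=\mathbf 1\mathbf 1^T+\omega\circ\sum_\mu g_\mu g_\mu^T$. We consider three starts.

- **Random:** $W(0)=H(g)$. For this start only, we also assume $m\le\theta k$.
- **Hebbian:** $W(0)=H(x)$.
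- **Pretrained:** $W(0)$ is the limit of the flow (3) run from $H(g)$ with targets $g$. The existence of this limit is part of the theorem.

The random and pretrained starts use no information about the targets. If $x_\mu^TX_\mu=0$ at time $0$ for one of them, we choose the sign with $g_\mu^TX_\mu>0$.

**Theorem 4.1 (Exponential convergence of the multi-target learning rule)** *For every $K\geq 1$ there are constants $\theta,\eta_0,c,C>0$ with the following property. Assume (A1)–(A3) and $k\ge C\log n$, and take any of the three starts. With probability at least $1-e^{-ck}$, the flow and the iterations with all step sizes $0<\eta\le\eta_0$ satisfy:*

1. *(No escape) $W(t)$ is defined for all $t\geq0$ and stays in a compact subset of $\mathcal O$. All weights stay in $[\frac12,\frac32]$, and $\alpha_\mu(t)\ge\frac12\min(t,1)$ for every $\mu$.*
2. *(Rate) For every $\mu$ and $t\geq 0$,*
$$\mathcal E_\mu(W(t))\le C\left(e^{-t}+k^{-2}e^{-t/k^2}\right). \tag{4}$$
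3. *(Exact storage) $W(t)$ converges to some $W_\infty\in\mathcal O$ at which $X_\mu=x_\mu$ for every $\mu$.*

For targets with entries $\pm1/\sqrt k$, (4) shows that thresholding labels every node of every image correctly after $O(\log k)$ steps of size $\eta_0$. The theorem is not a local statement near a solution: at the random and pretrained starts, every Ncut vector is nearly orthogonal to its target.

The proof has a probabilistic half and a deterministic half. We need some notation to state them.

**Definitions** An *array* is an element $A=(A_\mu)$ of $\mathcal H=\bigoplus_\mu\mathbb R^{S_\mu}$, with entries $A_{i\mu}$ for $i\in S_\mu$. Families of scalars or of $S_\mu\times S_\mu$ matrices act on arrays image by image. We write $\langle A,A'\rangle=(A_\mu^TA'_\mu)_\mu$ and $AA'^T=(A_\mu A_\mu'^T)_\mu$. Let $v$ be the array with all entries $1/k$, and let $Q=\frac1k\mathbf 1\mathbf 1^T$ average within each image. Define
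$$L(A,A',A'')=\langle A',A''\rangle A,$$
$$T(A,A',A'')_{i\mu}=\sum_{j\in S_\mu}\ \sum_{\nu:\,i,j\in S_\nu}(\omega_{ij}-1_{\nu=\mu})\,A_{i\nu}A'_{j\nu}A''_{j\mu}.$$
Only $T$ couples different images. A norm $\|\cdot\|$ on $\mathcal H$ is *$(\Gamma,\delta)$-adapted* if, for all arrays,
$$\|v\|\le\Gamma,\qquad\|QA\|\le\Gamma\|A\|,\qquad\|L(A,A',A'')\|\le\Gamma\|A\|\|A'\|\|A''\|,$$
$$\|A\circ A'\|\le\delta\|A\|\|A'\|,\qquad\|T(A,A',A'')\|\le\delta\|A\|\|A'\|\|A''\|.$$

**Proposition 4.2 (Existence of an adapted norm)** *Assume (A1) and (A2), with $\theta\le1/9$ and $\sqrt\theta k\ge12$. Let $x^1,x^2,x^3$ be random arrays of centered vectors with entries bounded by $K/\sqrt k$. Suppose the triples $(x^1_\mu,x^2_\mu,x^3_\mu)$ are independent over $\mu$, and the law of each is invariant under simultaneous permutations of $S_\mu$. There is $\Gamma=\Gamma(K)\geq1$ such that, with probability at least*
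$$1-\Gamma m^2k^3\,2^{-\lfloor\sqrt\theta k/6\rfloor},$$
*some $(\Gamma,\Gamma\theta^{1/4})$-adapted norm satisfies $\|x^1\|,\|x^2\|,\|x^3\|\le\Gamma$.*

The proof, in the appendix, bounds all short expressions in $Q,L,\circ,T$ by comparison with a small dense random matrix. It then cuts long expressions into short ones. The unit ball of the norm is the symmetric convex hull of all expressions, suitably weighted.

For a family $\Theta=(\Theta_\mu)$ of $S_\mu\times S_\mu$ matrices, put
$$W(\Theta)=\mathbf 1\mathbf 1^T+\omega\circ\sum_\mu\Theta_\mu,\qquad \|\Theta\|_*=\inf\Big\{\sum_l\|A^l\|\|B^l\|:\ \Theta=\sum_lA^l(B^l)^T\Big\}.$$

**Proposition 4.3 (Convergence in an adapted norm)** *For every $\Gamma\ge1$ there are $\delta_0,C>0$ with the following property. Take a $(\Gamma,\delta)$-adapted norm with $0<\delta\le\delta_0$. Let $x,u$ be arrays of centered unit vectors with $\|x\|,\|u\|\le\Gamma$, such that either $u=x$ or $\langle u,x\rangle=0$. Let $\Theta_0$ be symmetric with $\|\Theta_0-uu^T\|_*\le\delta$.*

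*(a) We have $W(\Theta_0)\in\mathcal O$, and its second eigenvectors can be signed so that $|X_\mu-u_\mu|\le C\delta$ for all $\mu$.*

*(b) Suppose these signs give $x_\mu^TX_\mu\ge0$ for all $\mu$. Then the flow from $W(\Theta_0)$, and the iterations with $\eta\le\delta$, satisfy conclusions 1–3 of Theorem 4.1. Moreover, $W_\infty=W(\Theta_\infty)$ for a symmetric $\Theta_\infty$ with $\|\Theta_\infty-xx^T\|_*\le C\delta$.*

The proof shows that each eigenvector closely follows a rotation from $u_\mu$ to $x_\mu$. Its mean is a slow variable, which relaxes at rate $(k-1)^{-2}$. One Lyapunov function controls both time scales together with the eigengaps.

## 5 Storage Capacity

Random inputs meet the assumptions of the theorem.

**Proposition 5.1 (Admissible inputs)** *Let $k\le\theta n/6$, and let the $S_\mu$ be independent uniform $k$-subsets. Suppose that $m\le\theta n/6$, or that $\omega_0=0$ and $m\le\theta n^2/(6k)$. Then (A1) and (A2) hold with probability at least $1-2n^42^{-\theta k}$.*

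For $C\log n\le k\le\theta n/6$, the rule therefore learns the following numbers of targets with high probability.

| Start | Self-loops | Targets learned |
|---|---|---|
| random | trained or frozen | $\Theta(k)$, which is $\Theta(n)$ for $k=\Theta(n)$ |
| Hebbian or pretrained | trained | $\Theta(n)$ |
| Hebbian or pretrained | frozen | $\Theta(n^2/k)$ |

The next bound holds whatever method is used to choose the weights.

**Proposition 5.2 (Upper bound on capacity)** *Let the $S_\mu$ be any sets of size $k\ge4$.*

*(a) Suppose the targets are independent and each has a density on the sphere of centered unit vectors. If $m(k-2)>n(n+1)/2$, then almost surely no $W\in\mathcal O$ has $\mathcal E(W)=0$.*

*(b) Suppose $k$ is even and the targets are independent uniform balanced labellings. If $m\ge Cn^2\log n/k$, with $C$ an absolute constant, then with probability at least $1-2^{-n^2}$ no $W\in\mathcal O$ reproduces even the signs of all targets.*

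For $K\ge2$, (A3) includes laws as in (a). So the order $n^2/k$ cannot be improved under our assumptions, and for $k=\Theta(n)$ all three rows of the table are optimal. For binary targets, (b) gives the same conclusions up to a logarithm.

## 6 Comparison with Other Memories and Methods

A Hopfield network with Hebbian weights stores on the order of $n/\log n$ random patterns exactly [9]. With learned weights it stores linearly many [7]. There, storage is a system of linear inequalities in the weights. Here the energy is nonconvex and singular at eigenvalue crossings, and each target must occupy a prescribed position in a spectrum.

General convergence theorems for nonlinear least squares, such as that of Oymak-Soltanolkotabi [11], require a well-conditioned Jacobian on a Euclidean ball containing the trajectory. Such balls are poorly suited to our problem. A perturbation of bounded Frobenius norm can close an eigengap, while from a random start all $m$ eigenvectors must turn through almost a right angle. The adapted norm takes the place of that ball.

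Two of our tools have precedents. Expanding an iteration in tree-indexed polynomials and estimating their moments is the method of Bayati-Lelarge-Montanari [2] and Jones-Pesenti [8]. Building a norm from all products of a family of operators goes back to Rota-Strang [13]. Growth rates and invariant convex sets for bilinear maps are studied by Rosenfeld [12] and Bui [3]. We combine the two tools so that finitely many moment bounds control the dynamics for all time.

## 7 Conclusion

For random targets, the learning rule of Cour and Shi converges exponentially, without escape, on the linear number of examples that they reported. With frozen self-loops it reaches the optimal order $n^2/k$. The theorem concerns batch updates, centered targets, inputs of equal size with small relative overlap, and the three starts of Sec. 4. It makes no claim about arbitrary starts, and we have not optimized its constants.

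## 8 Appendix

### Proof of Proposition 4.2

Constants here depend only on $K$. Put $N=\sqrt\theta k$ and $N'=\lceil2N\rceil$, so that $N'\le3N\le k$.

**Step 1: moments within one image.** Consider a product of $d\le k/2$ entries of $x^1_\mu,x^2_\mu,x^3_\mu$. Suppose exactly $s$ nodes occur once in it and $r$ nodes occur more than once. We claim that
$$|\mathbb E(\text{product})|\le(10K/\sqrt k)^d\,(s/k)^{s/2}, \tag{5}$$
with $0^0=1$.

The case $s=0$ is clear. Otherwise, rescale so that each node carries a row in $[-1,1]^3$. Condition on the multiset of rows and on the rows at the $r$ repeated nodes. The other rows $\xi_1,\dots,\xi_{k-r}$ are placed uniformly at random. By centering, each coordinate of $\sum_j\xi_j$ has absolute value at most $r$.

Let $s_a$ of the single factors come from $x^a$. The conditional mean of the product of the single factors is
$$\frac{s_1!\,s_2!\,s_3!}{(k-r)(k-r-1)\cdots(k-r-s+1)}\ [z_1^{s_1}z_2^{s_2}z_3^{s_3}]\prod_j(1+z\cdot\xi_j).$$
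The fraction is at most $(2s/k)^s$. On the torus $|z_a|=\frac13\sqrt{s/k}$, the inequality $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$ bounds the product by $e^{r+s/2}$. Cauchy's estimate then bounds the conditional mean by $6^se^{r+s/2}(s/k)^{s/2}\le10^d(s/k)^{s/2}$. This proves (5).

**Step 2: a comparison matrix.** Let $\Xi$ be an $N'\times N'$ matrix of independent entries, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. Their first moment is $0$, and all their other moments are at least $1$.

Independently, let $\gamma_1,\dots,\gamma_{N'}\geq0$ be independent, with $\gamma_\mu^2/(2e)$ standard exponential. Since $\int_0^\infty y^{a}e^{-y}dy\ge(a/e)^a$, we have $\mathbb E\gamma_\mu^s\ge s^{s/2}$. Set
$$Z_{i\mu}=\frac{10K}{\sqrt k}\Big(\Xi_{i\mu}+\frac{\gamma_\mu}{\sqrt k}\Big).$$
The columns of $Z$ are independent. By conditioning on $\gamma_\mu$, we see that a product of $d$ entries of column $\mu$, in which exactly $s$ rows occur once, has mean *at least* the right side of (5).

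The standard bound for matrices with independent, centered, bounded entries [15, Thm. 4.4.5] gives $\Pr(|\Xi|>C(\sqrt{N'}+y))\le2e^{-y^2}$. Also $|\mathbf 1\gamma^T|/\sqrt k\le|\gamma|$ and $\mathbb E|\gamma|^{2d}\le(2e(N'+d))^d$. Hence
$$\big(\mathbb E|Z|^{2d}\big)^{1/2}\le\big(C\sqrt{N/k}\big)^d=(C\theta^{1/4})^d\qquad\text{for integers }0\le d\le N. \tag{6}$$

**Step 3: short expressions.** An *expression* $\tau$ is a rooted ordered tree. Its internal vertices are labelled $Q,\circ,L,T$, and have $1,2,3,3$ children respectively. Its leaves are labelled by $x^1,x^2,x^3$, by $v$, or by one of the $mk$ coordinate vectors of $\mathcal H$.

Let $A_\tau\in\mathcal H$ be its value and $|\tau|$ its number of vertices. Let $n_x,n_v,n_e$ count the three kinds of leaves, and let $n_Q,n_\circ,n_L,n_T$ count the internal vertices. Then
$$n_x+n_v+n_e=1+n_\circ+2n_L+2n_T. \tag{7}$$
We claim that, for some $C_1\geq1$ and all $|\tau|\le N/2$, each entry satisfies
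$$\big(\mathbb E(A_\tau)_{i\mu}^2\big)^{1/2}\le C_1^{|\tau|}\,\theta^{(n_\circ+n_T)/4}\,k^{n_e}. \tag{8}$$

Expand the square using two copies of $\tau$ that share the root indices. Each $Q$ or $L$ introduces one summation variable, a node. Each $T$ introduces two, a node $j$ and an image $\nu$. Every term is a product of random entries times a deterministic coefficient of absolute value at most $k^{-2(n_v+n_Q)}$.

Group the terms by their *pattern*, which records the equalities among node variables and among image variables, root indices included. Fix a pattern with $b$ classes other than the two root classes. We count its terms with nonzero coefficient by assigning values from the roots downward. Call a variable *new* if its class has no value yet. At a vertex evaluated at already assigned indices $(i,\mu)$, the possibilities are as follows.

- At $Q$ or $L$, a new node has at most $k=N\cdot(k/N)$ values.
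- At $T$ with only $j$ new, we have $j\ne i$, so a nonzero coefficient forces $\nu\ne\mu$. By (A1), $j$ has at most $\theta k\le N$ values.
- At $T$ with only $\nu$ new, we have $\nu\ne\mu$, so a nonzero coefficient forces $\omega_{ij}\ne0$. By (A2), $\nu$ has at most $\theta k\le N$ values.
- At $T$ with both new, (A2) leaves at most $k\cdot\theta k=N^2$ pairs.

So the pattern has at most $N^b(k/N)^{2(n_Q+n_L)}$ such terms.

Now evaluate the same tree on $N'\times N'$ matrices, and call the result $\hat A_\tau$. With $J$ the all-ones matrix, replace each $x^a$ by $Z$, $v$ by $J/k$, and each coordinate vector by $J$. Keep $\circ$, and replace $Q$, $L$ and $T$ by
$$JA/k,\qquad A\,\mathrm{Diag}(A'^TA''),\qquad AA'^TA'',$$
where these are ordinary matrix products and $\mathrm{Diag}$ keeps the diagonal.

The expansion of $(\hat A_\tau)_{11}^2$ has the same variables, now unrestricted, and all its coefficients equal $k^{-2(n_v+n_Q)}$. Each pattern has at least $(N'-2|\tau|)^b\ge N^b$ terms. By Steps 1 and 2 and independence across images, the mean of each such term is at least the absolute value of the mean of any original term with that pattern. Therefore
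$$\mathbb E(A_\tau)_{i\mu}^2\le(k/N)^{2(n_Q+n_L)}\,\mathbb E(\hat A_\tau)_{11}^2.$$

The spectral norm is submultiplicative for ordinary and entrywise products, and $\mathrm{Diag}$ does not increase it. So
$$|\hat A_\tau|\le|Z|^{n_x}(3\sqrt\theta)^{n_v+n_Q+n_e}k^{n_e}.$$
By (6), the left side of (8) is at most $C_1^{|\tau|}k^{n_e}\theta^{(n_x+2n_v+2n_e-2n_L)/4}$. By (7), $n_x+2n_v+2n_e-2n_L\ge n_\circ+n_T$. This proves (8).

**Step 4: all expressions.** Let $|\cdot|_1$ be the entrywise $\ell_1$ norm. Put
$$\Gamma=36C_1,\qquad R=mk^2,\qquad \mathrm{wt}(\tau)=\Gamma^{|\tau|}\theta^{(n_\circ+n_T)/4}R^{n_e}.$$
Apart from the choice of coordinate vectors, there are at most $9^s$ expressions of size $s$, since each is a word in prefix notation over nine symbols. The coordinate vectors can be chosen in $(mk)^{n_e}$ ways. So (8) gives
$$\mathbb E\sum_{|\tau|\le N/2}\frac{2^{|\tau|}|A_\tau|_1}{\mathrm{wt}(\tau)}\le mk\sum_{s\ge1}(18C_1/\Gamma)^s=mk.$$
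Let $s_0=\lfloor N/6\rfloor\ge2$ and $P_0=2^{s_0}/(\Gamma R)$. By Markov's inequality, with the probability stated in the proposition,
$$|A_\tau|_1\le P_0\,2^{-|\tau|}\,\mathrm{wt}(\tau)\qquad\text{whenever }|\tau|\le N/2. \tag{9}$$

On this event we show, by induction on size, that *every* expression satisfies
$$|A_\tau|_1\le P_0\,\mathrm{wt}(\tau). \tag{10}$$
Let $|\tau|>N/2$. A minimal subexpression $\tau'$ of size at least $s_0$ has size at most $3s_0\le N/2$. So (9) gives $|A_{\tau'}|_1\le\mathrm{wt}(\tau')/(\Gamma R)$.

Expand $A_{\tau'}$ in coordinate vectors. By multilinearity, $A_\tau$ is a linear combination of the values of shorter expressions, in which $\tau'$ is replaced by a coordinate leaf. Each of them has weight $\mathrm{wt}(\tau)\,\Gamma R/\mathrm{wt}(\tau')$, and the absolute values of the coefficients sum to $|A_{\tau'}|_1$. The induction hypothesis now gives (10).

**Step 5: the norm.** Taking the infimum over finite sums, define
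$$\|A\|=\inf\Big\{\sum_\tau|c_\tau|\,\mathrm{wt}(\tau):\ A=\sum_\tau c_\tau A_\tau\Big\}.$$
This is finite because the coordinate vectors span $\mathcal H$. By (10) it is at least $|A|_1/P_0$, so it is a norm. The leaves $x^a$ and $v$ have weight $\Gamma$. Joining expressions under a new root multiplies the product of their weights by $\Gamma$ for $Q$ and $L$, and by $\Gamma\theta^{1/4}$ for $\circ$ and $T$. Multilinearity gives the required inequalities. $\square$

### Proof of Proposition 4.3

Constants here, including those in $O(\cdot)$, depend only on $\Gamma$. Families of scalars or matrices carry the operator norm induced by $\|\cdot\|$. The notation $O_*(\cdot)$ refers to $\|\cdot\|_*$.

The bound on $L$ gives $\|\langle A,A'\rangle\|\le\Gamma\|A\|\|A'\|$ and $\|\Theta\|\le\Gamma\|\Theta\|_*$. An operator norm dominates the spectral radius, so
$$|F_\mu|\le\|F\|\quad\text{for every family }F\text{ of scalars or symmetric matrices}. \tag{11}$$
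Applying this to $\langle A,A\rangle$ and to $\mathrm{diag}(A)$ gives $|A_\mu|^2\le\Gamma\|A\|^2$ and $|A_{i\mu}|\le\delta\|A\|$.

For $W=W(\Theta)$, write $W_\mu=kQ+B_\mu$ and $D_\mu=k\Delta_\mu$, so that $\Delta=I+\mathrm{diag}(Bv)$. If $\Theta=AA'^T$, then $(B-\Theta)A''=T(A,A',A'')$. By linearity,
$$\|B-\Theta\|\le\delta\|\Theta\|_*,\qquad\|\Delta-I\|\le C\delta\|\Theta\|_*. \tag{12}$$
The same bounds hold for $\dot B-\dot\Theta$ and $\dot\Delta$ in terms of $\|\dot\Theta\|_*$. Put $\ell=k\lambda$ and $\Lambda=I-kQ$. The inverse $\Lambda^{-1}=I-\frac k{k-1}Q$ has norm $O(1)$.

**Step 1: a compact set of regular states.** Consider triples $(\Theta,X,\ell)$, with $\Theta$ symmetric, such that
$$(\ell\Delta-kQ-B)X=0,\qquad\langle X,X\rangle=1,\qquad\|X\|\le3\Gamma,\qquad \delta+p\le\epsilon_0, \tag{13}$$
where $p=\|\Theta-XX^T\|_*+\|\ell-1\|$ and $\epsilon_0$ is a small constant. These triples form a compact set. On it, (12) gives
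$$M=\Lambda+F,\qquad F=(\ell\Delta-I)-(B-XX^T)=O(\delta+p). \tag{14}$$

By (11), $\Delta_\mu>0$ and $|F_\mu|\le\frac12$. So $M_\mu$, like $\Lambda$, has one negative and $k-1$ positive eigenvalues. Since $MX=X$, the matrix $\lambda_\mu D_\mu-W_\mu=M_\mu-X_\mu X_\mu^T$ has exactly one negative and one zero eigenvalue. By Sylvester's law of inertia, $\lambda_\mu$ is the second largest generalized eigenvalue and is simple.

Thus the matrices $W(\Theta)$ arising from (13) form a compact subset of $\mathcal O$. Their entries lie in $[\frac12,\frac32]$, because $|B_\mu-X_\mu X_\mu^T|=O(\epsilon_0)$, $|X_{i\mu}|=O(\delta)$, and weights used by no image equal $1$.

**Step 2: the initial state.** At $\Theta_0$, both $E=B-uu^T$ and $\Delta-I$ are $O(\delta)$. For $f\in\mathcal H$, put $\beta=\langle u,f\rangle$ and $f^\perp=f-\beta u$. Since $Qu=0$, the equation $((1+\beta)\Delta-kQ-B)(u+f^\perp)=0$ is equivalent to
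$$f=-\Lambda^{-1}\Big[\beta f^\perp+\big((1+\beta)(\Delta-I)-E\big)(u+f^\perp)\Big].$$
The right side is $O(\delta)$ at $f=0$. On the ball of radius $\rho\le1$ its Lipschitz constant is $O(\rho+\delta)$. By the contraction principle there is a solution $f=O(\delta)$.

Set $\ell=1+\beta$ and $X=(1+\langle f^\perp,f^\perp\rangle)^{-1/2}(u+f^\perp)$. The binomial series gives $\|X-u\|=O(\delta)$, and so $p=O(\delta)$. Step 1 and (11) now prove (a). Also, $MX=X$ and (14) give
$$kQX=FX=O(\delta)\qquad\text{at }t=0. \tag{15}$$

**Step 3: the equations of motion.** The flow (3) lifts to $\dot\Theta=-G$. The interpolated iteration lifts to $\dot\Theta(t)=-G(t_j)$ on $[t_j,t_{j+1})$, where $t_j=j\eta$. For now we choose the signs of $X(t)$ by continuity. Step 5 shows that this agrees with the sign convention of Sec. 3.

Define a reference path by $\bar X=x$ if $u=x$, and by $\bar X=\tanh(t)\,x+\mathrm{sech}(t)\,u$ otherwise. In both cases
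$$\bar X(0)=u,\qquad\dot{\bar X}=x-\langle x,\bar X\rangle\bar X,\qquad\|\bar X\|\le2\Gamma,\qquad\|\bar X-x\|\le Ce^{-t}.$$
Introduce
$$U=(I-Q)X,\qquad q=-(k-1)QX,\qquad w=U-\bar X,\qquad\sigma=(k-1)^{-2},$$
$$a=\|xx^Tw\|+\|w-xx^Tw\|,\qquad b=\|q\|,\qquad\epsilon=\delta+p+a+b.$$
Then $\Lambda X=U+q$, $\alpha=\langle x,U\rangle$, and $\|w\|\le a\le C\|w\|$. Step 2 and (15) give $\epsilon(0)=O(\delta)$. We work on an initial time interval on which $\epsilon\le\epsilon_0$. On it $\|X\|\le2\Gamma+a+b\le 3\Gamma$, so (13) holds.

By (12), (14) and Neumann series,
$$M^{-1}=(I+O(\epsilon))\Lambda^{-1},\qquad\Lambda M^{-1}=I+O(\epsilon),$$
and both $P$ and $P^T$ equal $I-XX^T+O(\delta)$. Put
$$y=\Lambda^{-1}(\alpha X-x)=\alpha U-x+\sigma\alpha q,\qquad z=\|y\|.$$
The array $M^{-1}(\alpha X-x)=y+O(\epsilon z)$ is orthogonal to $X$ in each image. Hence $\langle X,y\rangle=O(\epsilon z)$ and $Y=y+O(\epsilon z)$. Formula (2) becomes
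$$G=YX^T+XY^T-\ell\big((Y\circ X)v^T+v(Y\circ X)^T\big)=yX^T+Xy^T+O_*(\epsilon z).$$
For the flow, this gives
$$\dot\Theta=-yX^T-Xy^T+O_*(\epsilon z). \tag{16}$$

The iteration also satisfies (16). Indeed, by (1) and (12), the derivatives of $X,\ell,\Delta,F,P,P^T$ are $O(\|\dot\Theta\|_*)$. So are $\frac d{dt}M^{-1}=-M^{-1}\dot FM^{-1}$ and $\dot Y$, and therefore $\|\dot G\|_*\le C\|\dot\Theta\|_*$. Thus $\|G(t)-G(t_j)\|_*\le C\eta\|G(t_j)\|_*$. For $\eta\le\delta\le\delta_0$, this is at most $2C\delta\|G(t)\|_*=O(\epsilon z)$.

From (12) and (16), $r=(\dot B-\ell\dot\Delta)X=-y+O(\epsilon z)$. Then (1) yields
$$\dot\ell=\frac{\langle X,r\rangle}{\langle X,\Delta X\rangle}=O(\epsilon z),\qquad\Lambda\dot X=-y+O(\epsilon z).$$
Applying $I-Q$ and $Q$ to the second equation gives
$$\dot U=x-\alpha U+O(\epsilon z),\qquad\dot q=-\sigma\alpha q+O(\epsilon z). \tag{17}$$
Moreover $\dot X+y=(I-\Lambda^{-1})y+O(\epsilon z)=\frac k{k-1}\sigma\alpha q+O(\epsilon z)$. Together with (16), this gives
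$$\tfrac d{dt}(\Theta-XX^T)=O_*(\sigma b+\epsilon z). \tag{18}$$

**Step 4: no escape.** Put $\zeta=e^{-t}+a+\sigma b$. We have $\alpha-1=O(e^{-t}+a)$, and so $z=O(\zeta)$. Subtract the equation of $\bar X$ from (17), and use $a,b\le\epsilon$:
$$\dot w=-\alpha w-\langle x,w\rangle\bar X+O(\epsilon z)=-(I+xx^T)w+O(\epsilon\zeta),\qquad\dot q=-\sigma q+O(\epsilon\zeta).$$
Let $D^+$ be the upper right derivative. Since $xx^T$ is a projection, these equations, (18) and the bound on $\dot\ell$ give
$$D^+a\le-a+C_2\epsilon\zeta,\qquad D^+b\le-\sigma b+C_2\epsilon\zeta,\qquad D^+p\le C_2\sigma b+C_2\epsilon\zeta. \tag{19}$$

Let $V=\delta+p+(C_2+1)(a+b)$, so that $V\ge\epsilon$. Then
$$D^+V\le-(a+\sigma b)+C_3V\,(e^{-t}+a+\sigma b).$$
As long as $V\le\epsilon_1:=\min(\epsilon_0,1/(2C_3))$, we get $D^+V\le C_3e^{-t}V$. Hence
$$V(t)\le e^{C_3}V(0)\le C\delta. \tag{20}$$
Choose $\delta_0$ so that the right side is at most $\epsilon_1/2$. Then $V$ never reaches $\epsilon_1$, and the state stays in the compact set (13). So the trajectory exists for all time and satisfies (20) throughout.

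**Step 5: signs and rate.** By (17), $\dot\alpha=1-\alpha^2+O(\delta)$. By (11), $\dot\alpha_\mu\ge\frac34-\alpha_\mu^2$ for small $\delta_0$. Since $\alpha_\mu(0)\ge0$, it follows that $\alpha_\mu(t)\ge\frac12\min(t,1)$. So the continuous signs are those of Sec. 3, and conclusion 1 holds.

Decrease $\delta_0$ so that $C_2\epsilon\le\frac14$. Adding the first two inequalities in (19) gives $D^+(a+b)\le-\frac\sigma2(a+b)+e^{-t}$. Since $\sigma\le1$, this implies $a+b\le Ce^{-\sigma t/2}$. The first inequality then gives
$$D^+a\le-\tfrac34a+e^{-t}+C\sigma e^{-\sigma t/2},\qquad\text{so}\qquad a\le C\big(e^{-t/2}+\sigma e^{-\sigma t/2}\big).$$
Therefore
$$\|X-x\|\le Ce^{-t}+a+\frac b{k-1}\le C\big(e^{-t/2}+k^{-1}e^{-\sigma t/2}\big).$$
With (11) and $\sigma\ge k^{-2}$, this proves (4).

Finally, $\|\dot\Theta\|_*=O(\zeta)$ is integrable. So $\Theta(t)$ has a limit $\Theta_\infty$, at which $X=x$. By (20), $\|\Theta_\infty-xx^T\|_*\le C\delta$. $\square$

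### Proof of Theorem 4.1

We use Proposition 4.2 with $2K$ in place of $K$, which fixes $\Gamma$. We use Proposition 4.3 with $2\Gamma$ in place of $\Gamma$, and with values of $\delta$ between $\theta^{1/4}$ and $C(K)\theta^{1/4}$. An adapted norm remains adapted when its parameters are increased. So these applications are valid once $\theta=\theta(K)$ is small, and we may take $\eta_0=\theta^{1/4}$.

**Hebbian start.** Apply Proposition 4.2 to $(x,x,x)$, and Proposition 4.3 with $u=x$ and $\Theta_0=xx^T$. The sign condition in (b) follows from (a).

**Preparation for the other starts.** Let $\rho_\mu=g_\mu^Tx_\mu$. Condition on $x_\mu$ and on the multiset of entries of $g_\mu$. Then $\rho_\mu$ is a mean-zero function of a uniform permutation, and a transposition changes it by at most $4K^2/k$. Azuma's inequality gives
$$\Pr\big(|\rho_\mu|>\theta^{1/4}\big)\le2\exp\big(-\sqrt\theta k/(32K^4)\big).$$
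If $|\rho_\mu|\le\theta^{1/4}$, put
$$u_\mu=\frac{g_\mu-\rho_\mu x_\mu}{\sqrt{1-\rho_\mu^2}},\qquad h_\mu=\theta^{-1/4}(g_\mu-u_\mu).$$
Otherwise put $u_\mu=h_\mu=0$. For $\theta\le1/16$, these vectors are centered and have entries bounded by $2K/\sqrt k$. They are permutation-equivariant functions of $(x_\mu,g_\mu)$.

Proposition 4.2 therefore applies to $(sx,u,h)$ for any fixed signs $s\in\{\pm1\}^m$. It also applies with $s_\mu=\mathrm{sign}(\rho_\mu)$, where $\mathrm{sign}(0)=1$. Work on the event that $|\rho_\mu|\le\theta^{1/4}$ for all $\mu$. Then the $u_\mu$ are unit vectors orthogonal to $x_\mu$, and $g=u+\theta^{1/4}h$. In each of the resulting norms,
$$\|g\|\le2\Gamma,\qquad\|gg^T-uu^T\|_*\le3\Gamma^2\theta^{1/4}.$$

Replacing $(x_\mu,X_\mu)$ by $(-x_\mu,-X_\mu)$ changes neither $\mathcal E_\mu$ nor $G_\mu$. So it suffices to prove the conclusions for the targets $sx$, with any one choice of $s$.

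**Random start.** Here $m\le\theta k$. By a union bound, norms exist for all $2^m$ choices of $s$, except with probability at most
$$\Gamma m^2k^3\,2^{\theta k-\lfloor\sqrt\theta k/6\rfloor}\le2\Gamma m^2k^3\,2^{-\sqrt\theta k/12},$$
provided $\theta\le1/144$.

Take $\Theta_0=gg^T$. Proposition 4.3(a) gives eigenvectors $X_\mu(0)$ close to $u_\mu$. They are signed by $g_\mu^TX_\mu(0)>0$, so they do not depend on which norm is used. Choose $s_\mu=\mathrm{sign}(x_\mu^TX_\mu(0))$, and apply Proposition 4.3(b) in the norm for this $s$.

**Pretrained start.** Take $s_\mu=\mathrm{sign}(\rho_\mu)$ and the corresponding norm. Apply Proposition 4.3 with both of its arrays equal to $g$, and with $\Theta_0=gg^T$. Pretraining then converges to some $W(\Theta')$ whose second eigenvectors are exactly the $g_\mu$, and $\|\Theta'-gg^T\|_*\le C\theta^{1/4}$.

It follows that $\|\Theta'-uu^T\|_*\le C'\theta^{1/4}$. Also $(s_\mu x_\mu)^Tg_\mu=|\rho_\mu|\ge0$. A second application of Proposition 4.3, from $\Theta'$ with targets $sx$, gives the conclusions.

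In all three cases the failure probability is at most $Cn^7e^{-c'k}$ for some $c'=c'(K)>0$, since $m\le n^2$ and $k\le n$. This is at most $e^{-ck}$ when $k\ge C\log n$ with $C$ large. $\square$

### Proof of Proposition 5.1

Each overlap $|S_\mu\cap S_\nu|$ is hypergeometric with mean $k^2/n\le\theta k/6$. The number of sets containing both $i$ and $j$ is binomial. Its mean is at most $mk/n$, and at most $mk^2/n^2$ if $i\ne j$. Under either hypothesis, this mean is at most $\theta k/6$ whenever $\omega_{ij}\ne0$.

For both distributions, Chernoff's bound gives $\Pr(Z\ge y)\le2^{-y}$ when $y\ge6\,\mathbb EZ$. A union bound over at most $m^2+n^2\le2n^4$ events completes the proof. $\square$

### Proof of Proposition 5.2

(a) The unit eigenvectors are locally smooth functions of $W\in\mathcal O$. So the storable tuples lie in countably many smooth images of open subsets of $\mathbb R^{n(n+1)/2}$. These images have measure zero in the product of the target spheres, whose dimension is $m(k-2)$.

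(b) It suffices to treat $m=\lceil Cn^2\log n/k\rceil$. Let $\chi_\mu(\lambda)=\det(W_\mu-\lambda D_\mu)$. Let $\chi_{\mu,i}$ be the same determinant with row and column $i$ deleted. Put
$$\Phi(W)=\prod_\mu\Big(\det D_\mu\cdot\mathrm{disc}(\chi_\mu)\prod_{i\in S_\mu}\mathrm{Res}(\chi_\mu,\chi_{\mu,i})\Big).$$
This polynomial has degree at most $4mk^3$. No factor vanishes identically: if $W_\mu$ is a path with endpoint $i$, then $D_\mu>0$, and the roots of $\chi_\mu$ are simple and strictly interlace those of $\chi_{\mu,i}$.

If $X_{i\mu}=0$, then $\lambda_\mu$ is a common root of $\chi_\mu$ and $\chi_{\mu,i}$. So any connected component of $\{\Phi\ne0\}$ that meets $\mathcal O$ lies in $\mathcal O$, and on it the sign pattern of each $X_\mu$ is constant up to a global flip. Reproducing the signs of the targets is an open condition, so we may assume $\Phi(W)\ne0$.

By Warren [16, Thm. 2], the complement of the zero set of a polynomial of degree at most $d$ in $l$ real variables has at most $6(2d)^l$ components. The probability that some $W$ reproduces all signs is therefore at most
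$$6(8mk^3)^{n^2}\left(2\Big/\binom k{k/2}\right)^m\le6(8mk^3)^{n^2}\,2^{-mk/4}.$$
For $C$ large, this is at most $2^{-n^2}$. $\square$
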